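# The Exact Condition on Learning Rate and Batch Size for Almost Sure Stationarity of SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is known to drive the gradient of a smooth nonconvex loss to zero almost surely if the learning rates are square-summable, or if the loss satisfies a Sard-type condition. The latter is guaranteed only for losses with about as many derivatives as variables. In this paper, we determine what is needed without it. For finite sums with bounded noise, monotone learning rates $\alpha_k$ and batch sizes $b_k$, and a $\nu$-Hölder Hessian, we prove that the gradient vanishes almost surely on every problem if and only if
$$\sum_k\alpha_k(\alpha_k/b_k)^{(2+2\nu)/(2+\nu)}<+\infty .$$
For $L$-smooth losses ($\nu=0$), the Robbins–Monro condition is therefore necessary, and the learning rate $1/\sqrt k$ can fail on a coercive sum of two functions. With a Lipschitz Hessian, the critical decay of the learning rate becomes $k^{-3/7}$, and the critical growth of the batch size at a constant learning rate becomes $k^{3/4}$. Sufficiency holds for all quasi-hyperbolic momentum methods with momentum bounded away from one.

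**Keywords:** nonconvex optimization; batch size; learning rate; momentum; almost sure convergence; Sard's theorem

## 1 Introduction

SGD (Robbins and Monro, 1951) and its momentum variants are the standard tools for minimizing a nonconvex empirical loss $f$. Many of them are instances of quasi-hyperbolic momentum (QHM) (Ma and Yarats, 2019; Gitman et al., 2019). A basic guarantee for such methods is *almost sure stationarity*: with probability one, $\nabla f(\boldsymbol x_k)\to\boldsymbol 0$ along the whole sequence. Two kinds of theorem provide it.

The first kind restricts the learning rate. Bertsekas and Tsitsiklis (2000) proved almost sure stationarity of SGD for $L$-smooth, lower-bounded $f$ when $\sum_k\alpha_k=+\infty$ and $\sum_k\alpha_k^2<+\infty$. Dereich and Kassing (2021) allowed a varying noise level, and Qiu et al. (2024) allowed constant momentum. In all of these results, the accumulated variance of the steps is finite.

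The second kind restricts the loss. If the noise and the iterates are bounded, square-summability can be replaced by $\alpha_k\log k\to0$, provided that the set of critical values of $f$ has empty interior (Benaïm, 1999; see also Mertikopoulos et al., 2020). Sard's theorem ensures this for $f\in C^d(\mathbb R^d)$. With fewer derivatives, $f$ can be nonconstant on an arc of critical points (Whitney, 1935), and its gradient flow can have noncritical chain-recurrent points (Hurley, 1995). These examples block the proof, but they do not show that unbiased noise can move SGD uphill. The counterexamples of Ríos-Zertuche (2022) concern nonsmooth functions.

This leaves a gap. Is square-summability necessary when Sard's theorem does not apply? Can a fixed amount of extra smoothness, independent of $d$, relax it? We know of no answer to either question.

Our starting point is the work of Imaizumi and Iiduka (2025) on mini-batch QHM, which gives theoretical support to increasing the batch size instead of decaying the learning rate (Smith et al., 2018). For summable momentum weights, they obtained $\liminf_k\mathbb E\|\nabla f(\boldsymbol x_k)\|=0$ from the joint condition $\sum_k\alpha_k^2/b_k<+\infty$. For large momentum, they added the squared error of the momentum buffer to the loss. Analyses with a constant learning rate still assume $\sum_k1/b_k<+\infty$ (Li and Tan, 2026, Corollary B.3). We use this joint treatment of $\alpha_k$ and $b_k$, and a reweighted form of this Lyapunov function, to answer both questions.

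### 1.1 Contribution

- We prove that, for $L$-smooth losses and monotone schedulers, $\sum_k\alpha_k^2/b_k<+\infty$ is necessary for almost sure stationarity of SGD.

The counterexample is a coercive average of two functions that differ by a linear term. Its iterates are bounded. It covers $\alpha_k\propto1/\sqrt k$ with a constant batch size, and $b_k\propto k$ with a constant learning rate. The construction places a Brownian ratchet (Reimann, 2002) along a fractal arc of critical points (Whitney, 1935; Norton, 1989).

- We prove that a Hölder continuous Hessian relaxes this condition in every dimension, for SGD and for QHM, and that the relaxed condition is again necessary for SGD.

The sufficient condition allows infinite accumulated variance. It needs no Sard-type condition, coercivity, or bounded iterates. We borrow the use of quadratic models on long windows from Fang et al. (2019), whose finite-horizon analysis also has a learning rate of order $K^{-3/7}$ up to logarithms. The principle that an iterate either descends or stays close is from Jin et al. (2018). To these we add a projection of the noise of a whole window onto $2d$ directions, and a dyadic argument that avoids all logarithmic losses.

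## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $[k:K]:=\{k,\dots,K\}$. For $\nu\in[0,1]$, we set
$$r:=2+\nu,\qquad p:=2-\frac2r=\frac{2+2\nu}{2+\nu},\qquad\tau_k:=\frac{\alpha_k}{b_k}.$$

### 2.2 Conditions and Algorithm

Let $f=\frac1n\sum_{i=1}^nf_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is differentiable.

**(C1)** $\nabla f$ is $L$-Lipschitz, and $f\ge f_\star>-\infty$. If $\nu>0$, then also $f\in C^2$ and $\|\nabla^2f(\boldsymbol x)-\nabla^2f(\boldsymbol x')\|\le M\|\boldsymbol x-\boldsymbol x'\|^\nu$.

**(C2)** $\|\nabla f_i(\boldsymbol x)-\nabla f(\boldsymbol x)\|\le\sigma$ for all $i$ and $\boldsymbol x$.

**(C3)** $\nabla f_{B_k}:=\frac1{b_k}\sum_{i=1}^{b_k}\nabla f_{\xi_{k,i}}$, where all indices $\xi_{k,i}$ are independent and uniform on $[1:n]$.

**Algorithm 1 (Mini-batch QHM).** Given $\boldsymbol x_0$ and $\boldsymbol d_{-1}=\boldsymbol 0$, repeat for $k=0,1,\dots$:
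$$
\begin{aligned}
\boldsymbol d_k&:=(1-\beta_k)\nabla f_{B_k}(\boldsymbol x_k)+\beta_k\boldsymbol d_{k-1},\\
\boldsymbol m_k&:=(1-\gamma_k)\nabla f_{B_k}(\boldsymbol x_k)+\gamma_k\boldsymbol d_k,\\
\boldsymbol x_{k+1}&:=\boldsymbol x_k-\alpha_k\boldsymbol m_k.
\end{aligned}
$$
SGD is the case $\beta_k=\gamma_k=0$.

### 2.3 Batch Size, Learning Rate, and Momentum Weight Schedulers

All schedulers are deterministic and satisfy the following condition.

**(S)** $b_k\in\mathbb N$ is nondecreasing, $\alpha_k>0$ is nonincreasing, and $\sum_k\alpha_k=+\infty$. Moreover, $\gamma_k\in[0,1]$ and $\beta_k\in[0,1-\kappa]$ for some $\kappa\in(0,1]$.

The main examples, with $a_1\in[0,1]$ and $a_2\ge0$, are
$$\text{[Polynomial LR] }\ \alpha_k=\alpha_0(k+1)^{-a_1},\qquad\text{[Polynomial BS] }\ b_k=\lceil b_0(k+1)^{a_2}\rceil.\tag{1}$$

## 3 Necessary and Sufficient Condition for Almost Sure Stationarity

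We first give the sufficient condition.

**Theorem 1 (Almost sure stationarity of mini-batch QHM).** *Let $\nu\in[0,1]$, let (C1)–(C3) and (S) hold, and let $\alpha_0\le\kappa/(4L)$.*

(i) [Bound on the loss] *There is $C=C(d,L,M,\nu,\sigma,\kappa)$ such that, for all $K\in\mathbb N$,*
$$\mathbb E[f(\boldsymbol x_K)]\le f(\boldsymbol x_0)+\frac{\alpha_0}{\kappa}\|\nabla f(\boldsymbol x_0)\|^2+C\Big(\tau_0+\sum_{k=0}^{K-1}\alpha_k\tau_k^p\Big).$$

(ii) [Convergence] *If*
$$\sum_{k=0}^{+\infty}\alpha_k\Big(\frac{\alpha_k}{b_k}\Big)^{p}<+\infty,\tag{2}$$
*then, almost surely, $f(\boldsymbol x_k)$ converges and $\nabla f(\boldsymbol x_k)\to\boldsymbol 0$.*

The usual one-step analysis charges the loss an amount of order $\tau_k$ per unit of time, where time is the sum of the learning rates. On a quadratic function, this charge does not accumulate. A Hölder Hessian keeps a quadratic model valid for a time of order $\tau_k^{-\nu/r}$, so the charge is paid once per such period. This gives the exponent $p=1+\nu/r$. The next theorem shows that the loss can really rise at this rate.

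**Theorem 2 (Failure of SGD without condition (2)).** *For each $\nu\in[0,1]$, there is a dimension $d$ with the following property. Let $L,M,\sigma>0$ and $\epsilon\in(0,1)$, and let $\{\alpha_k\}$ and $\{b_k\}$ satisfy (S) but not (2). Then there are $\boldsymbol x_0\in\mathbb R^d$ and $f_1,f_2$ with bounded gradients such that:*

(i) [Problem] *$f_1-f_2$ is linear, $f=(f_1+f_2)/2$ is coercive, and (C1) and (C2) hold.*

(ii) [Nonconvergence] *The iterates of SGD under (C3) are bounded, and*
$$\mathbb P\Big(\limsup_{k\to\infty}\|\nabla f(\boldsymbol x_k)\|>0\Big)\ge1-\epsilon.$$

In this example, the noise acts on one coordinate. The sign of that coordinate opens two barriers in turn, which moves the other coordinates in one direction along a thin tube. The tube climbs a Whitney arc, descends an ordinary slope, and repeats this at ever smaller scales.

**Corollary 3 (Exact thresholds).** *Let $L,M,\sigma>0$, let (S) hold, and let $\alpha_0\le1/(4L)$. SGD is almost surely stationary for all dimensions, all problems satisfying (C1)–(C3), and all initial points if and only if (2) holds. For the schedulers (1), this means $a_1+p(a_1+a_2)>1$. In particular:*

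| Loss | Condition | Constant BS | Constant LR |
|---|---|---|---|
| $L$-smooth ($\nu=0$) | $2a_1+a_2>1$ | $a_1>1/2$ | $a_2>1$ |
| Lipschitz Hessian ($\nu=1$) | $7a_1+4a_2>3$ | $a_1>3/7$ | $a_2>3/4$ |

## 4 Conclusion

Condition (2) characterizes almost sure stationarity of SGD for monotone schedulers and bounded noise. It is the Robbins–Monro condition for $L$-smooth losses, and it permits sublinear batch growth when the Hessian is Hölder continuous. Sufficiency holds for all momentum weights in (S), whereas necessity is proved only for SGD. We have not treated smoothness beyond a Lipschitz Hessian, and the study contains no experiments.

## Appendix A

### A.1 Lemmas

In A.1 and A.2, $c$ and $C$ are positive constants that depend only on $d,L,M,\nu,\sigma,\kappa$. Let $\boldsymbol\zeta_k:=\nabla f_{B_k}(\boldsymbol x_k)-\nabla f(\boldsymbol x_k)$, and let $\mathcal F_k$ be generated by the samples drawn before step $k$.

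For finitely many $\mathcal F_k$-measurable vectors $\boldsymbol a_j$, $j\ge k$, the sum $\sum_j\langle\boldsymbol a_j,\boldsymbol\zeta_j\rangle$ consists of one martingale difference per sample, bounded by $\sigma\|\boldsymbol a_j\|/b_j$. Integrating the Azuma–Hoeffding inequality gives
$$\mathbb E\Big[\Big|\sum_j\langle\boldsymbol a_j,\boldsymbol\zeta_j\rangle\Big|^4\,\Big|\,\mathcal F_k\Big]\le C\Big(\sum_j\frac{\|\boldsymbol a_j\|^2}{b_j}\Big)^2.\tag{3}$$

The first lemma is deterministic.

**Lemma 4.** *Let $\phi$ be $L$-smooth, and run Algorithm 1 with $\nabla\phi(\boldsymbol x_j)+\boldsymbol e_j$ in place of the mini-batch gradient. Define*
$$\boldsymbol u_j^\phi:=\boldsymbol d_{j-1}-\nabla\phi(\boldsymbol x_j),\qquad V_j^\phi:=\phi(\boldsymbol x_j)+\frac{\alpha_j}{\kappa}\|\boldsymbol u_j^\phi\|^2.$$
*If $\alpha_0\le\kappa/(4L)$, then*
$$V_{j+1}^\phi+\frac{\alpha_j}2\|\boldsymbol u_{j+1}^\phi\|^2+\frac{\|\boldsymbol x_{j+1}-\boldsymbol x_j\|^2}{8\alpha_j}\le V_j^\phi+\frac{4\alpha_j}{\kappa^2}\|\boldsymbol e_j\|^2.$$

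*Proof.* Write $\boldsymbol g_j=\nabla\phi(\boldsymbol x_j)$ and omit the superscript. The update gives
$$
\begin{aligned}
\boldsymbol m_j-\boldsymbol g_j&=\gamma_j\beta_j\boldsymbol u_j+(1-\gamma_j\beta_j)\boldsymbol e_j,\\
\boldsymbol u_{j+1}&=\beta_j\boldsymbol u_j+(1-\beta_j)\boldsymbol e_j+\boldsymbol g_j-\boldsymbol g_{j+1}.
\end{aligned}\tag{4}
$$
By smoothness, the inequality $-2\langle\boldsymbol g_j,\boldsymbol m_j\rangle\le\|\boldsymbol m_j-\boldsymbol g_j\|^2-\|\boldsymbol m_j\|^2$, and convexity of the square,
$$
\begin{aligned}
\phi(\boldsymbol x_{j+1})&\le\phi(\boldsymbol x_j)-\tfrac{\alpha_j}2(1-\alpha_jL)\|\boldsymbol m_j\|^2+\tfrac{\alpha_j}2\big(\|\boldsymbol u_j\|^2+\|\boldsymbol e_j\|^2\big),\\
\|\boldsymbol u_{j+1}\|^2&\le(1-\kappa)\|\boldsymbol u_j\|^2+\tfrac2\kappa\big(\|\boldsymbol e_j\|^2+\alpha_j^2L^2\|\boldsymbol m_j\|^2\big).
\end{aligned}
$$
Add $\alpha_j(\frac1\kappa+\frac12)$ times the second inequality to the first. The coefficients of $\alpha_j\|\boldsymbol u_j\|^2$, $\alpha_j\|\boldsymbol m_j\|^2$, and $\alpha_j\|\boldsymbol e_j\|^2$ are then at most $1/\kappa$, $-3/16$, and $4/\kappa^2$, respectively. The claim follows from $\alpha_{j+1}\le\alpha_j$. ∎

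From now on, $V_k:=V_k^f$ and $\boldsymbol u_k:=\boldsymbol u_k^f$ refer to the actual run.

A *phase* is a set $\{k:2^{-i-1}<\tau_k/\tau_0\le2^{-i}\}$. By (S), it is an interval on which both $\tau_k$ and $\alpha_k$ vary by a factor of at most two. A *window* is an interval $I=[k:K-1]$ contained in a phase. We write
$$|I|:=\sum_{j\in I}\alpha_j,\qquad R_I:=\operatorname{diam}\{\boldsymbol x_k,\dots,\boldsymbol x_K\}.$$
Splitting $I$ repeatedly into two parts with numbers of steps as equal as possible, down to single steps, gives its *dyadic subwindows*. There are at most $2^i$ of depth $i$, and each such $J$ satisfies $\frac14\le2^i|J|/|I|\le4$.

**Lemma 5.** *There are $c_0,c_1>0$ with the following property. Call a window $I=[k:K-1]$ calm if it is a single step or $|I|R_I^\nu\le c_0$, where $R_I^0:=1$. For each window, there is a random variable $Z_I\ge0$ with $\mathbb E[Z_I^2]\le C\tau_k^2$ such that, whenever $I$ is calm,*
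$$V_K-V_k\le-c_1\frac{R_I^2}{|I|}+Z_I.$$

*Proof.* For a single step, use Lemma 4 with $\phi=f$ and $Z_I=4\alpha_k\|\boldsymbol\zeta_k\|^2/\kappa^2$, together with (3).

For a longer window, let $q$ be the Taylor polynomial of $f$ at $\boldsymbol x_k$, of degree two if $\nu>0$ and degree one if $\nu=0$. It is $L$-smooth and $\mathcal F_k$-measurable. At the points $\boldsymbol x_k,\dots,\boldsymbol x_K$,
$$|f-q|\le CR_I^{2+\nu},\qquad\|\nabla f-\nabla q\|\le CR_I^{1+\nu}.\tag{5}$$
The actual run on $I$ is a run on $q$ with errors $\boldsymbol\zeta_j+\boldsymbol e_j$, where $\boldsymbol e_j=\nabla f(\boldsymbol x_j)-\nabla q(\boldsymbol x_j)$. Put $E:=|I|R_I^{2+2\nu}$.

*Projecting the noise.* Fix $k\le i<l\le K$, and let $\boldsymbol\Xi=(\sqrt{\alpha_j}\boldsymbol\zeta_j)_{i\le j<l}$. Keep the state at step $i$ and the vectors $\boldsymbol e_j$ fixed. Since $\nabla q$ is affine, the final state $(\boldsymbol x_l,\boldsymbol d_{l-1})\in\mathbb R^{2d}$ is an affine function of $\boldsymbol\Xi$. Its linear part depends only on $\nabla^2q$ and the schedulers.

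Let $\Pi$ be the orthogonal projection onto the row space of this linear part, and put $S_{i,l}:=\|\Pi\boldsymbol\Xi\|$. The row space has an $\mathcal F_k$-measurable orthonormal basis with at most $2d$ elements. Applying (3) to each of them gives
$$\mathbb E[S_{i,l}^4]\le C\tau_k^2.\tag{6}$$
Replacing $\boldsymbol\Xi$ by $\Pi\boldsymbol\Xi$ gives another run on $q$ with the same initial and final states. Sum Lemma 4 along that run and use the Cauchy–Schwarz inequality:
$$V_l^q+\frac{\alpha_l}2\|\boldsymbol u_l^q\|^2+\frac{\|\boldsymbol x_l-\boldsymbol x_i\|^2}{8\sum_{j=i}^{l-1}\alpha_j}\le V_i^q+C(S_{i,l}^2+E).\tag{7}$$
Only the end states occur in (7), so it holds for the actual run.

*Bounding the diameter.* Let $\Delta:=V_k^q-V_K^q-\frac{\alpha_K}2\|\boldsymbol u_K^q\|^2$. For $J=[i:l-1]\subset I$, put $S_J^2:=S_{k,i}^2+S_{i,l}^2+S_{l,K}^2$, where empty pieces contribute zero. Adding (7) over the nonempty pieces yields
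$$\frac{\|\boldsymbol x_l-\boldsymbol x_i\|^2}{8|J|}\le\Delta+C(S_J^2+E).$$
The case $J=I$ shows that $\Delta':=\Delta+C(S_I^2+E)\ge0$. Hence $\|\boldsymbol x_l-\boldsymbol x_i\|\le C\sqrt{|J|}\,(\sqrt{\Delta'}+S_J)$.

Each $\boldsymbol x_j-\boldsymbol x_k$ is a sum of increments over dyadic subwindows, with at most one of each depth. Therefore,
$$R_I\le C\sqrt{|I|}\,(\sqrt{\Delta'}+S),\qquad S:=\sum_{i\ge0}2^{-i/2}\max_{J\text{ of depth }i}S_J.$$
By (6), the maximum at depth $i$ has $L^4$ norm at most $C2^{i/4}\sqrt{\tau_k}$. Thus $\mathbb E[S^4]\le C\tau_k^2$. Since $S\ge S_I$, we obtain
$$cR_I^2/|I|\le\Delta+C(S^2+E).$$

*Returning to $f$.* We have $V_k=V_k^q$. By (5) and Young's inequality,
$$\|\boldsymbol u_K\|^2\le(1+\tfrac\kappa2)\|\boldsymbol u_K^q\|^2+CR_I^{2+2\nu}.$$
As $\alpha_K\le|I|$, it follows that
$$V_K-V_k\le-\Delta+C(R_I^{2+\nu}+E)\le-\frac{R_I^2}{|I|}\Big(c-C|I|R_I^\nu-C(|I|R_I^\nu)^2\Big)+CS^2.$$
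Take $Z_I=CS^2$ and choose $c_0$ small. ∎

The *leaves* of a window are its maximal calm dyadic subwindows. They form a random partition of it.

**Lemma 6.** *Let $I$ be a window starting at $k$ that is a single step or satisfies $|I|\le c_0\tau_k^{-\nu/r}$. There is $X_I\ge0$ with $\mathbb E[X_I]\le C\tau_k$ such that*
$$\sum_{J\text{ leaf}}Z_J\le\frac{c_1}2\sum_{J\text{ leaf}}\frac{R_J^2}{|J|}+X_I.$$

*Proof.* If $\nu=0$ or $I$ is a single step, then $I$ is always calm, and we take $X_I=Z_I$. Otherwise, put $w(J):=|J|^{-r/\nu}$.

Suppose that $I$ is not calm. Call a dyadic subwindow $P$ terminal if both of its halves $J_1,J_2$ are leaves. Such a $P$ is not calm, so
$$\frac{R_{J_1}^2}{|J_1|}+\frac{R_{J_2}^2}{|J_2|}\ge\frac{R_P^2}{|P|}\ge c_0^{2/\nu}w(P).$$
The parent of every leaf contains a terminal window, and distinct terminal windows are disjoint. For a fixed terminal $P$, the halves of all dyadic subwindows containing $P$ have total weight at most $Cw(P)$, by a geometric series. Hence, for some constant $c_2>0$,
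$$c_2\sum_{J\text{ leaf}}w(J)\le\frac{c_1}2\sum_{J\text{ leaf}}\frac{R_J^2}{|J|}.$$

Whether or not $I$ is calm, the claimed inequality therefore holds with
$$X_I:=Z_I+\sum_{J\text{ dyadic}}(Z_J-c_2w(J))_+.$$
Since $(z-a)_+\le z^2/a$ for $a>0$,
$$\mathbb E[X_I]\le C\tau_k+C\tau_k^2\sum_{i\ge0}2^i(2^{-i}|I|)^{r/\nu}\le C\tau_k.\qquad∎$$

### A.2 Proof of Theorem 1

Cut each phase greedily into windows. A window starting at $k$ is as long as possible subject to $|I|\le c_0\tau_k^{-\nu/r}$, but has at least one step.

Unless the window is the last one in its phase, monotonicity of $\alpha_j$ gives $|I|\ge\frac12c_0\tau_k^{-\nu/r}$, and hence $\tau_k\le C\sum_{j\in I}\alpha_j\tau_j^p$. The starting values $\tau_k$ of the last windows sum to at most $2\tau_0$. Thus
$$\sum_I\mathbb E[X_I]\le C\Big(\tau_0+\sum_j\alpha_j\tau_j^p\Big).\tag{8}$$
By Lemmas 5 and 6, each of these windows $I=[k:K-1]$ satisfies
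$$V_K+\frac{c_1}2\sum_{J\text{ leaf of }I}\frac{R_J^2}{|J|}\le V_k+X_I.\tag{9}$$

(i) Apply this construction to the first $K$ steps only, sum (9), and use (8) and $f(\boldsymbol x_K)\le V_K$.

(ii) By (2) and (8), $\sum_IX_I<+\infty$ almost surely. We work on this event. Since $V_k\ge f_\star$, (9) and Lemma 6 give
$$\sum_{\text{all leaves}}\frac{R_J^2}{|J|}<+\infty,\qquad\sum_{\text{all leaves}}Z_J<+\infty.\tag{10}$$
Every leaf satisfies $R_J^2\le\alpha_0R_J^2/|J|$ or $R_J^{2+\nu}\le c_0R_J^2/|J|$. Hence $R_J\to0$.

Now divide all steps into deterministic consecutive blocks $B$ with $1\le\sum_{j\in B}\alpha_j\le1+\alpha_0$. At most two leaves meet a block without lying in it. Applying the Cauchy–Schwarz inequality and (10) to the other leaves shows that the diameter of the iterates over $B$, including its endpoint, tends to zero. In particular, $\nabla f(\boldsymbol x_{j+1})-\nabla f(\boldsymbol x_j)\to\boldsymbol 0$.

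Split $\boldsymbol u_j=\boldsymbol u_j'+\boldsymbol u_j''$, where $\boldsymbol u_0''=\boldsymbol 0$ and $\boldsymbol u_{j+1}''=\beta_j\boldsymbol u_j''+(1-\beta_j)\boldsymbol\zeta_j$. By (4), $\boldsymbol u_j'\to\boldsymbol 0$ and
$$\boldsymbol m_j=\nabla f(\boldsymbol x_j)+o(1)+\sum_{l=0}^jc_{j,l}\boldsymbol\zeta_{j-l},$$
with deterministic coefficients $0\le c_{j,l}\le(1-\kappa)^l$.

Let $\boldsymbol N_B:=\sum_{j\in B}\alpha_j\sum_lc_{j,l}\boldsymbol\zeta_{j-l}$. Apply (3) for each $l$, and then the Minkowski, Jensen, and Cauchy–Schwarz inequalities:
$$
\mathbb E\|\boldsymbol N_B\|^4\le C\sum_l(1-\kappa)^l\Big(\sum_{j\in B,\,j\ge l}\alpha_j\tau_{j-l}\Big)^2\le C\sum_l(1-\kappa)^l\sum_{j\in B,\,j\ge l}\alpha_{j-l}\tau_{j-l}^2.
$$
This is summable over $B$, because $p<2$ and (2) holds. So $\boldsymbol N_B\to\boldsymbol 0$ almost surely.

The displacement $\sum_{j\in B}\alpha_j\boldsymbol m_j$ also tends to zero, and hence so does $\sum_{j\in B}\alpha_j\nabla f(\boldsymbol x_j)$. The oscillation of the gradient over $B$ tends to zero as well. Therefore $\nabla f(\boldsymbol x_k)\to\boldsymbol 0$.

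It remains to prove that $f(\boldsymbol x_k)$ converges. By Lemma 5 and (10), $V_k$ converges along the endpoints of the leaves. Moreover, $\alpha_k\|\boldsymbol u_k\|^2\to0$:

- If $\alpha_k\to0$, this follows from $\|\boldsymbol u_k''\|\le\sigma$.
- Otherwise, (2) implies $\sum_kb_k^{-2}<+\infty$. Then (3) gives $\boldsymbol\zeta_k\to\boldsymbol 0$ almost surely, and so $\boldsymbol u_k''\to\boldsymbol 0$.

Thus $f(\boldsymbol x_k)$ converges along these endpoints. Its oscillation within a leaf tends to zero, since both $R_J$ and the gradient do. ∎

### A.3 Proof of Theorem 2

In this section, constants depend only on $\nu$. We may assume that $\alpha_0$ is smaller than any such constant. Indeed, SGD with learning rates $a\alpha_k$ on $f_i$ coincides with SGD with learning rates $\alpha_k$ on $af_i$. The smoothness and noise bounds of our construction do not depend on the schedulers, so a small $a$ also gives the prescribed $L$, $M$, and $\sigma$.

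Write $\boldsymbol x=(\boldsymbol z,y)$, where $\boldsymbol z=(\boldsymbol v,w,h)\in\mathbb R^m\times\mathbb R\times\mathbb R$ and $m$ is fixed in Step 1. We call $h$ the height. The functions will be
$$f=F(\boldsymbol v,w)+\Phi(\boldsymbol z,y)+\Omega(\boldsymbol z)+P(y),\qquad f_1=f+y,\qquad f_2=f-y.$$
Here $P$ is even and convex and equals $|y|^r$ on $[-1,1]$. It is smooth away from zero and affine for large $|y|$. The function $\Omega$ is smooth and coercive, has bounded derivatives of orders one to three, and vanishes on a ball containing all the tiles constructed below.

If $\tau_k\not\to0$, then $\alpha_k$ is bounded below and $b_k$ is bounded above. Take $F=\Phi=0$ and $\boldsymbol x_0=\boldsymbol 0$. Then $\boldsymbol z_k=\boldsymbol 0$, and $|y_k|\le2$ as in Step 3. Stationarity would force $y_k\to0$, and hence $\boldsymbol\zeta_k\to\boldsymbol 0$. But $\|\boldsymbol\zeta_k\|=1$ infinitely often almost surely. We may therefore assume that $\tau_k\to0$.

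Fix a smooth $\Theta$ with $\Theta=0$ on $(-\infty,0]$, $\Theta=1$ on $[1,\infty)$, and $\Theta'>0$ on $(0,1)$.

**Step 1: an arc of critical points.** Assouad (1983) proved that a doubling metric space, with its metric raised to a power in $(0,1)$, has a bi-Lipschitz embedding into a Euclidean space. This gives $m$ and $\Gamma:[0,1]\to\mathbb R^m$ such that
$$c|\theta-\theta'|\le\|\Gamma(\theta)-\Gamma(\theta')\|^r\le C|\theta-\theta'|.$$

Let $j$ be the integer with $j<r\le j+1$. We use the following case of Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4). A bounded function on a closed set whose increments are $O(\|\boldsymbol v-\boldsymbol v'\|^r)$ has a $C^j$ extension with bounded derivatives up to order $j$ and an $(r-j)$-Hölder $j$-th derivative. The derivatives of orders $1,\dots,j$ of the extension vanish on the set.

Let $F_0$ be such an extension of $\Gamma(\theta)\mapsto\theta$. For a small constant $\eta>0$, put
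$$F(\boldsymbol v,w):=\eta\,\Theta(3F_0(\boldsymbol v)-1)\,(1-\Theta(w)).$$
This function has a bounded gradient and the smoothness required in (C1). It has three further properties:

- $\|\nabla F(\boldsymbol v,w)\|\le C\eta\operatorname{dist}(\boldsymbol v,\Gamma([0,1]))^{r-1}$ for $w\le0$.
- $F=\eta(1-\Theta(w))$ for $\boldsymbol v$ near $\Gamma(1)$.
- $F=0$ for $\boldsymbol v$ near $\Gamma(0)$, and also for $w\ge1$.

**Step 2: tiles.** A tile is the cube $[-\frac12,\frac12]^{m+2}$ with a smooth embedded regular curve through its interior. This curve is called the axis and is parametrized by $s\in[0,1]$. We use three tiles, up to symmetries of the cube:

- A *straight lock* joins the centers of two opposite faces by a segment.
- A *bent lock* joins the centers of two adjacent faces.
- A *funnel* joins the center of the top face to the center of a half-size dyadic subcube of the bottom face.

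Below, "near" an endpoint means within $1/10$ in $s$. Near both endpoints, the axis is a unit-speed segment normal to the face, and we extend it beyond the cube in this way.

In a tube of small radius $\rho_1$ about the axis, the nearest-point parameter $s(\boldsymbol z)$ and the squared distance $\rho(\boldsymbol z)^2$ are smooth. They satisfy $\nabla s\ne\boldsymbol 0$ and $\nabla s\perp\nabla\rho^2$.

Let $\psi(Y):=\Theta((Y+1)/2)$. For a lock, set $\lambda\equiv1$ and
$$W(s,Y):=1-s+(1-\psi(Y))\,\Theta(4s-\tfrac12)+\psi(Y)\,\Theta(4s-\tfrac52).$$
For a funnel, choose smooth functions $\lambda(s)\in[\frac12,1]$ and $W(s)$ with $W'<0$ such that
$$(\lambda,W)=(1,\,1-s)\ \text{ near }0,\qquad(\lambda,W)=\big(\tfrac12,\,2^{-r}(3-2s)\big)\ \text{ near }1.$$
Let $\chi$ be smooth, equal to one on $[0,\rho_1/2]$, and compactly supported in $[0,\rho_1)$. For a constant $A>0$, define
$$U(\boldsymbol z,Y):=\chi\big(\rho/\lambda(s)\big)\big(W(s,Y)+A\lambda(s)^{r-2}\rho^2\big).$$

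A tile of side $\delta$ centered at $\boldsymbol z^*$ carries the potential $\delta^rU((\boldsymbol z-\boldsymbol z^*)/\delta,\,y/\delta)$. By the formulas near the endpoints, the potential at the exit of a lock coincides with that at the entrance of any tile of the same size. The potential at the exit of a funnel coincides with that at the entrance of any tile of half the size.

Put $\vartheta:=\rho^2/\lambda(s)^2$ and $D:=\partial_sW+A(\lambda^{r-2})'\rho^2$. Where $\chi=1$, we have
$$
\begin{aligned}
\langle\nabla s,\nabla_{\boldsymbol z}U\rangle&=D\|\nabla s\|^2,\\
\langle\nabla\vartheta,\nabla_{\boldsymbol z}U\rangle&=\Big(4A\lambda^{r-2}-2\frac{\lambda'}{\lambda}D\|\nabla s\|^2\Big)\vartheta.
\end{aligned}
$$
Choose $A$ large, and then $\rho_0<\rho_1/4$ small. On the *core* $\{0\le s\le1,\ \vartheta\le\rho_0^2\}$, the second expression is then at least $\vartheta$. The first is at most $-c$, except in a lock when
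$$s\in(\tfrac18,\tfrac38)\text{ and }Y<1,\qquad\text{or}\qquad s\in(\tfrac58,\tfrac78)\text{ and }Y>-1.\tag{11}$$

Consider a step $\boldsymbol z^+=\boldsymbol z-\hat\alpha(\nabla_{\boldsymbol z}U+\boldsymbol e)$ from the core, with $\hat\alpha,\|\boldsymbol e\|\le\epsilon_0$. For a small constant $\epsilon_0$, Taylor's formula gives, uniformly in $Y$,
$$
\begin{aligned}
&\vartheta(\boldsymbol z^+)\le(1-\hat\alpha)\vartheta(\boldsymbol z)+C\epsilon_0\hat\alpha\le\rho_0^2,\qquad|s(\boldsymbol z^+)-s(\boldsymbol z)|\le\tfrac1{40},\\
&s(\boldsymbol z^+)\ge s(\boldsymbol z)+c_3\hat\alpha\quad\text{unless the tile is a lock and (11) holds.}
\end{aligned}\tag{12}
$$
The *gates* are the cross-sections $s=0$ and $s=1$ of every tile, and $s=\frac12$ of every lock. By (12), such steps stay in the cores of joined tiles and never cross a gate backward. Between two consecutive gates, there is a sign $\varsigma\in\{-1,1\}$ such that $s$ increases by at least $c_3\hat\alpha$ whenever $\varsigma Y\ge1$.

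**Step 3: the track.** Define
$$I_\ell:=\{k:2^{-r(\ell+1)}<\tau_k\le2^{-r\ell}\},\qquad\Lambda_\ell:=\sum_{k\in I_\ell}\alpha_k\tau_k^p.$$
The sets $I_\ell$ are consecutive finite intervals, possibly empty. A small constant $c_*$ and then a large integer $\ell_0$ will be fixed in Step 5. Call a level $\ell\ge\ell_0$ *active* if $\Lambda_\ell\ge\ell^{-2}$. Since (2) fails, the sum of $\Lambda_\ell$ over the active levels is infinite.

We stack the levels downward in $h$. Level $\ell$ uses tiles of side $\delta=2^{-\ell}$ whose projections to the $(\boldsymbol v,w)$-space are closed dyadic cubes. It is entered from above, over a cube containing $(\Gamma(\theta),-1)$, where initially $\theta=0$. An active level begins with one horizontal layer of locks, of one of two kinds.

- *Climb, if $\theta<1$.* Let $\theta'=\min\{\theta+c_*\Lambda_\ell,1\}$. At most $C(1+c_*\Lambda_\ell\delta^{-r})$ cubes meet $\Gamma([\theta,\theta'])\times\{-1\}$. They are connected through common faces, because the arc is connected and the cubes containing any one point are so connected. Follow a self-avoiding chain of them to a cube containing $(\Gamma(\theta'),-1)$. Replace $\theta$ by $\theta'$.
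- *Return, if $\theta=1$.* Go straight in the $w$-direction for a distance of $3$. Follow a shortest chain in the $\boldsymbol v$-directions until the $\boldsymbol v$-projection contains $\Gamma(0)$. Then go straight back in $w$ for a distance of $3$. This uses at most $C/\delta$ cubes. Reset $\theta$ to $0$.

The last lock of the layer exits downward. Every level, active or not, ends with one funnel in a layer of its own. The funnel leads to a half-size dyadic cube containing the current point $(\Gamma(\theta),-1)$. There are infinitely many returns.

Translate the layers so that they accumulate at $h=0$. Then $2^{-\ell}\le h\le4\cdot2^{-\ell}$ in level $\ell$. Let $\Phi$ equal the tile potentials on the tiles. Cut it off smoothly in the extended tube above the first entrance, and set it to zero elsewhere.

For $h>0$, the function $\Phi$ is smooth, and its derivatives in $(\boldsymbol z,y)$ satisfy $\|\nabla^j\Phi\|\le Ch^{r-j}$ for $0\le j\le3$. For $h\le0$, it vanishes. Thus $\nabla\Phi$ is bounded and Lipschitz. If $\nu>0$, then $\Phi\in C^2$ and its Hessian is $\nu$-Hölder. To see this, use the bound for $j=3$ when the distance between two points is at most half of their larger height, and the bound for $j=2$ otherwise. This proves (i).

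Start at the center of the first entrance, with $y_0=0$. In the coordinates of a tile of side $\delta$, an SGD step in $\boldsymbol z$ has the form considered in (12), with
$$\hat\alpha=\alpha_k\delta^{r-2},\qquad\boldsymbol e=\delta^{1-r}\nabla F.$$
For small $\eta$ and large $\ell_0$, Step 1 gives $\|\boldsymbol e\|\le\epsilon_0$ on all tiles, except where $0<w<1$ on the first leg of a return. There the track is straight, and $F$ only adds a forward translation along the axis, of length at most $1/4$. The conclusions of Step 2 therefore hold for every realization of the noise.

For large $\ell_0$, we have $|\partial_y\Phi|\le1$. Since $|P'(y)|\ge2$ for $|y|\ge1$ and $\alpha_0$ is small, it follows that $|y_k|\le2$ for all $k$. Hence the iterates are bounded.

**Step 4: the noise drives the iterate through the gates.** Fix an active level $\ell$, and let $\delta=2^{-\ell}$. Condition on the past at the beginning of $I_\ell$, and suppose that all locks of the earlier levels have been passed. The funnel potentials do not depend on $y$, so $|\partial_y\Phi|\le C_1\delta^{r-1}$ at all later iterates.

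Put $Y_k=y_k/\delta$, $\hat\alpha_k=\alpha_k\delta^{r-2}$, and $\pi(Y)=\delta^{1-r}P'(\delta Y)$. For $k\in I_\ell$,
$$Y_{k+1}=Y_k-\hat\alpha_k(\pi(Y_k)+e_k)+\omega_k,\qquad|e_k|\le C_1.$$
Here $\omega_k$ is a sum of $b_k$ independent signs, each multiplied by $\tau_k/\delta\le\delta^{r-1}$. Its variance $\Delta t_k=\alpha_k\tau_k/\delta^2$ satisfies
$$\hat\alpha_k/8\le\Delta t_k\le\hat\alpha_k\le1,\qquad\sum_{k\in I_\ell}\Delta t_k\ge\Lambda_\ell\delta^{-r}\ge\ell^{-2}4^\ell.$$

Both $\pi$ and $Y\mapsto Y-\hat\alpha_k\pi(Y)$ are nondecreasing. Hence, for $0<a\le1/\delta$, where $\pi(a)=ra^{r-1}$,
$$Y_{k+1}\le\max\{Y_k,a\}-\hat\alpha_k(\pi(a)-C_1)+\omega_k,\tag{13}$$
$$Y_{k+1}\ge\min\{Y_k,a\}-\hat\alpha_k(\pi(a)+C_1)+\omega_k.\tag{14}$$
The same inequalities hold for $(-Y_k,-\omega_k)$.

Let $t_*:=3+1/c_3$. Divide $I_\ell$ into $N$ consecutive blocks with total variances in $[t_*,t_*+1]$, and discard the remainder. For large $\ell_0$, we have $N\ge c\Lambda_\ell\delta^{-r}$.

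*Half of the blocks start in a bounded set.* Let $O_i$ be the oscillation of the partial sums of $\omega_k$ in block $i$. These variables are independent. Doob's inequality gives $\mathbb E[O_i^2]\le C_2^2:=16(t_*+1)$. By Chebyshev's inequality, $\sum_iO_i\le2C_2N$ with probability at least $1-1/N$.

Fix a constant $a$ with $\mu:=\pi(a)-C_1\ge2+4C_2$. Let $Q_i$ be the value of $\max\{|Y_k|,a\}$ at the start of block $i$. Iterating (13) for both signs gives
$$Q_{i+1}\le\max\{Q_i-\mu,a\}+O_i\le Q_i-\mu\mathbf 1\{Q_i>a+\mu\}+O_i.$$
For large $\ell_0$, we have $Q_1\le2/\delta\le N$. Summing shows that, on the event above, at least $N/2$ blocks start with $|Y_k|\le a+\mu$.

*Each such block has a fixed chance of passing a gate.* At the start of a block, let $\varsigma$ be the sign required in the current interval between gates. Let $t_k$ be the variance accumulated in the block before step $k$, and put
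$$S:=8(\pi(3)+C_1)+a+\mu+2.$$
Call the block *successful* if it starts with $|Y_k|\le a+\mu$ and all its partial sums satisfy
$$\Big|\varsigma\sum_{j<k}\omega_j-St_k\Big|<1.\tag{15}$$

We use the invariance principle for triangular arrays (Prokhorov, 1956). It states that interpolated partial sums of independent centered variables, indexed by their variance, converge weakly to Brownian motion when the summands tend uniformly to zero. We apply it to the individual signs, adding further signs if necessary to fill $[0,t_*+1]$. Brownian motion stays strictly within distance one of $t\mapsto St$ on this interval with positive probability. Hence, for large $\ell_0$, (15) has conditional probability at least a constant $p_0>0$, uniformly over all blocks.

Apply Chebyshev's inequality to the martingale formed by the success indicators minus their conditional means. Together with the preceding count, this shows that at least $p_0N/4$ blocks are successful, with probability at least $1-C/N$.

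In a successful block, iterate (14) with $3$ in place of $a$. For $t_k\ge1$, this gives
$$\varsigma Y_k\ge\min\{-(a+\mu)-1+(a+\mu+2)t_k,\ 1\}=1.$$
The values $\hat\alpha_k$ of these steps sum to at least $t_*-2>1/c_3$. If the locks of level $\ell$ have not all been passed, the iterate lies in a lock of side $\delta$ or in a funnel of side at least $\delta$. In either case, its rescaled learning rate is at least $\hat\alpha_k$. By (12), it passes a new gate during the block.

**Step 5: conclusion.** The number of gates that must be passed during $I_\ell$ is at most
$$\ell+C(\delta^{-1}+c_*\Lambda_\ell\delta^{-r}).$$
Recall that $N\ge c\Lambda_\ell\delta^{-r}\ge c\ell^{-2}4^\ell$. If $c_*$ is small and then $\ell_0$ is large, this number is at most $p_0N/4$.

By induction over the active levels, the iterate passes all tiles with probability at least
$$1-C\sum_{\ell\ge\ell_0}\ell^24^{-\ell},$$
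which exceeds $1-\epsilon$ for large $\ell_0$.

On this event, the iterate traverses infinitely many returns. Each step changes $w$ by less than $1/2$. Hence, on the first leg of each return, some iterate has $w\in[\frac14,\frac34]$. At such an iterate in level $\ell$,
$$\|\nabla f(\boldsymbol x_k)\|\ge|\partial_wf(\boldsymbol x_k)|\ge\eta\min_{[1/4,\,3/4]}\Theta'-C2^{-(r-1)\ell}.$$
Letting $\ell\to\infty$ proves (ii). ∎

### A.4 Proof of Corollary 3

Sufficiency is Theorem 1(ii) with $\kappa=1$, and necessity is Theorem 2. For the schedulers (1), $\alpha_k\tau_k^p$ lies between two positive multiples of $(k+1)^{-a_1-p(a_1+a_2)}$. Thus (2) holds exactly when $a_1+p(a_1+a_2)>1$. The table follows by taking $p=1$ and $p=4/3$. ∎
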